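# Optimal Single-Exit Clutter Removal in Quasi-Polynomial Time for Sparsely Tangled Random Clutter

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile robot must carry $n$ objects out of a planar room through one exit with the least total travel. Tang and Yu proved this problem NP-hard, solved it in $O(n2^n)$ steps, and observed that greedy removal is nearly optimal on random clutter. We consider objects of bounded size with local grasp constraints, and call an object *tangled* if it restricts a grasp or has restricted grasps. Suppose that tangled objects occur at random with a sufficiently small constant density and do not join a static obstacle to a wall or to another obstacle. We prove that an *exactly* optimal plan can then be computed in $2^{O(\log^4 n)}$ steps with high probability. The other objects may have any bounded density and may be placed adversarially. Under the same assumptions, in a room of area $O(n)$, greedy removal loses $O(1)$ expected travel per object and a polynomial-time algorithm loses $o(1)$. Some bound on the density of tangled objects is necessary for the exact result, unless NP has randomized quasi-polynomial algorithms.

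## 1 Introduction

In the clutter removal problem (CRP) of Tang and Yu [1], a robot repeatedly enters a room, grasps an object, and carries it out. Objects obstruct both the base and the gripper, so the order of removal determines the distance traveled. Their study leaves a gap between theory and experiment. The problem is NP-hard and their exact algorithm takes exponential time, yet on random scenes the simplest greedy rule comes close to the optimum. They also speed up their search by treating groups of nearby objects separately, while noting that one group may have to be cleared before another.

We ask whether random clutter really decomposes into small problems with no loss of optimality. It is not enough that groups of touching objects are small. In a room of area $\Theta(n)$, a typical trip has length $\Omega(\sqrt n)$ and crosses the former locations of many objects. An optimal plan may dig behind a group to reach a grasp, or remove an object early to shorten other trips. Each such decision creates further dependencies. We show that these dependencies form only small cyclic components when grasp restrictions are sparse. As in [1], poses are known, each object is grasped once, and nothing is pushed. We treat a single exit.

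CRP is related to *navigation among movable obstacles* [3]. A sequel to [1] treats several robots and again reports the good behavior of single-robot greedy removal [2]. We know of no earlier proof of that behavior, and of no subexponential bound for exact CRP on random scenes.

In *object rearrangement*, Han et al. [4] relate optimal plans to feedback vertex sets of a dependency graph. Gao et al. [5] observe that this graph tends to split into several strong components on random inputs. There the graph is fixed by the start and goal poses, whereas in CRP it depends on the plan being sought. Yu [6] gives algorithms for random lattice rearrangement whose approximation ratio tends to one. Guarantees of that kind do not produce an exact optimum.

Our algorithm borrows two ideas from *multi-robot planning*. Standley's independence detection [7] solves groups optimally and merges those whose plans conflict. Van den Berg et al. [8] couple the robots in a strong component of an ordering relation and execute the components in sequence. What is new here is the proof that the merged groups stay small.

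We make three contributions, all in the model of Section 2. First, we prove a deterministic theorem that bounds the merged groups in terms of the locations of the tangled objects alone. Second, for sparsely tangled random scenes, we deduce the quasi-polynomial exact algorithm, a trade-off between time and additive error, and the asymptotic optimality of greedy removal when at least half the objects are removable. Third, we show that exact optimization becomes hard within the same model when tangled objects are frequent.

Section 2 defines the model, and Section 3 gives the basic geometry and the algorithm. Section 4 proves hardness. Section 5 establishes the structure theorem, which Section 6 applies to random scenes to obtain the main result, Theorem 3. Section 7 discusses limitations.

## 2 The Clutter Removal Problem in Random Scenes

### 2.1 Scenes and Plans

Fix an integer $\kappa\ge1$ and a number $0<\mu\le1$. Implied constants may depend on both.

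Let $\mathcal W\subset\mathbb R^2$ be the set of positions available to the robot's base in the empty room. It is compact and connected, and is bounded by finitely many disjoint simple closed curves made of segments and circular arcs. Its holes are static obstacles. The exit is a point $s\in\partial\mathcal W$. A *cell* is a half-open unit square of the integer grid, and $|\mathcal W|$ is the number of cells meeting $\mathcal W$.

Each of the $n$ objects $i$ has a position $x_i\in\mathcal W$ and the following data.

- Its *zone* $D_i\subseteq\mathcal W\setminus\{s\}$ is compact, connected, and contained in the closed unit disc about $x_i$.
- Its *footprint* $K_i\subseteq D_i$ is the set of base positions it blocks, and is open relative to $\mathcal W$. Each of $D_i$ and $K_i$ is bounded by at most $\kappa$ segments and circular arcs.
- Its *stance set* $G_i(S)\subseteq D_i$ is the compact, possibly empty, set of base positions from which it can be lifted when $S$ is the set of objects present. If $S\subseteq S'$, then $G_i(S)\supseteq G_i(S')$.

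Write $K(S)=\bigcup_{j\in S}K_j$. A *trip* for $i$ is a path in $\mathcal W\setminus K(S)$ from $s$ to $G_i(S)$. The robot returns along the same path, so we count its length once.

Every object is labeled loose or tangled.

- A *loose* object can be lifted as soon as the robot comes close. Formally, $G_i(S)=D_i$ for all $S$, and $D_i$ contains every point joined to $K_i$ by a path in $\mathcal W$ of length at most $\mu$. Each cell holds at most $\kappa$ loose objects.
- For a *tangled* object, $G_i(S)$ may be any rule as above that depends only on the tangled members of $S$ whose zones meet $D_i$.

Thus loose objects obstruct the base but never a grasp. Stacking, blocked fingers, and one-sided handles are represented by tangled objects.

A *pile* is a connected component of the intersection graph of the tangled zones. A pile $b$ has $m_b$ objects, and its *region* $N(b)$ is the union of their zones. We assume that **no pile's region meets two different boundary curves of $\mathcal W$**. This is automatic without static obstacles. For separated obstacles, see the remark after Theorem 3.

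Remove objects until no trip is possible. The set $J$ of leftover objects does not depend on the order (compare [1, Proposition 1]). Otherwise, the first object of one maximal sequence that is missing from another could be appended to the latter. Objects outside $J$ are *removable*. A *plan* is a sequence of trips removing all of them, and its cost is the total length. The least cost is $\mathrm{OPT}$, and the *regret* of a plan is its cost minus $\mathrm{OPT}$. The *greedy* plan always takes a shortest available trip.

As in the analysis of the dynamic program in [1], computing one shortest trip counts as one step. So does an arithmetic operation, a comparison, or a geometric intersection test.

### 2.2 Random Scenes

A random scene is **$p$-sparse** if, for every list of cells $Q_1,\dots,Q_\ell$, repetitions allowed,
$$
\Pr[\text{there are distinct tangled objects } i_1,\dots,i_\ell \text{ with } x_{i_t}\in Q_t \text{ for all } t]\le p^\ell .
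$$
Nothing else needs to be random. An adversary may choose the shapes, the stance sets, and all loose objects after seeing the tangled positions. Two examples follow.

*Light clutter with overlaps.* Drop the objects one at a time, so that each lands in any given cell with conditional probability at most $p/n$. Label all of them tangled. A union bound over the at most $n^\ell$ tuples shows that the scene is $p$-sparse, whatever the orientations, stacking order, and local grasp rules.

*Dense boxes and thin fingers.* Drop non-overlapping boxes, with sides between two positive constants, away from the walls of a rectangular room. Given the past and its own shape and orientation, let each position have density at most $\Lambda/n$, for an arbitrary constant $\Lambda$. Zones are unit discs containing the $\mu$-neighborhoods of the footprints. Suppose that a box can be lifted from anywhere in its zone unless the fingers are obstructed, and that only boxes within distance $\delta$ of it can obstruct them. Label a box tangled if another lies within distance $\delta$.

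Call a box *late* if it lands within $\delta$ of an earlier one. Each earlier box offers a landing area $O(\delta)$ for this. Hence the next box is late and lands in a given $7\times7$ square with conditional probability $O(\delta\Lambda/n)$. Every tangled box has a late box in the $7\times7$ square centered on its cell. Take $\kappa$ to bound the number of boxes per cell. Then any realizable list of $\ell$ cells contains at least $\ell/(49\kappa)$ cells with disjoint squares. For small $\delta$, the scene is therefore $p$-sparse with $p=O(\delta\Lambda)^{1/(49\kappa)}$. This tends to zero with $\delta$, even if the boxes are too crowded for the base to pass between them.

## 3 Preliminary Structural Analysis and Algorithm Design

### 3.1 Heights and Local Paths

A *unit* is a removable loose object or a pile containing a removable object. For a loose unit $u=\{i\}$, put $N(u)=D_i$ and $m_u=0$. Each unit $u$ is *based* at the position $x_u$ of an arbitrarily chosen member.

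Let $h(y)$ be the distance from $s$ to $y$ within $\mathcal W\setminus K(J)$. The *height* of a unit is $h_u=\min_{y\in N(u)}h(y)$. Every trip for an object of $u$ has length at least $h_u$, and the difference is its *excess*. For a given plan, $e_u$ is the total excess of the trips for $u$, and $e(Z)=\sum_{u\in Z}e_u$. Minimizing cost is the same as minimizing total excess.

Put $C=15\kappa$. The next lemma uses boundary following, as in the algorithms of Lumelsky and Stepanov [9].

**Lemma 1.** *Let $F$ be the union of the footprints of some members of a pile $b$. If $y,g\in N(b)$ are joined by a path in $\mathcal W\setminus F$, then they are joined in $N(b)\setminus F$ by a path of length at most $Cm_b$.*

*Proof.* All regions below are semialgebraic, so they have finitely many components, each path connected.

Let $Y$ be a closed topological disc or a sphere, let $P\subseteq Y$ be compact and connected, and let $V$ be a component of $Y\setminus P$. The closed connected sets $\overline V$ and $Y\setminus V$ cover $Y$. Since $Y$ is unicoherent, their intersection, the frontier of $V$ in $Y$, is connected. Any path in $Y$ with ends in $P$ can therefore be *pushed into $P$*: for each $V$ in turn, replace the part between its first and last visits to $\overline V$ by a path in that frontier.

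First take $P=N(b)$. Let $Y\supseteq\mathcal W$ be the disc on the sphere bounded by the boundary curve that $N(b)$ meets, or by any boundary curve if it meets none. Near $N(b)$, the sets $Y$ and $\mathcal W$ agree. As $F\subseteq N(b)$ is relatively open, the frontiers avoid $F$. Pushing the given path shows that $y$ and $g$ lie in one component $P'$ of $N(b)\setminus F$.

Next let $Y$ be the sphere, and push the straight segment $yg$ into $P'$. The segment has length at most $2m_b$. The boundary of $P'$ lies on at most $2\kappa m_b$ segments and arcs, each of length at most $2\pi$. A simple path within the result has length at most $(2+4\pi\kappa)m_b\le Cm_b$. ∎

**Lemma 2.** *Let the pile $b$ be a unit.*

*(i) Suppose that $S\supseteq J$ contains a removable object of $b$, and that a path of length $\ell$ in $\mathcal W\setminus K(S)$ joins $s$ to $y\in N(b)$. Then a trip of length at most $\ell+Cm_b$ is available, either for an object of $b$ or for a loose object whose zone meets $N(b)$.*

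*(ii) Every $y\in N(b)$ with $h(y)<\infty$ satisfies $h(y)\le h_b+Cm_b$.*

*Proof.* (i) Take any plan for the whole scene. Let $i$ be the first member of $b\cap S$ that it removes, using stance $g$. All of $b\cap S$ is present at that time. Thus $g\in G_i(S)$, and the trip avoids $F=K(b\cap S)$.

The points $y$ and $g$ are connected through $s$ in $\mathcal W\setminus F$. Lemma 1 joins them inside $N(b)\setminus F$ by a path of length at most $Cm_b$. This path avoids every tangled footprint present, since different piles have disjoint regions. Follow it until it first meets the zone of a loose member of $S$, or to $g$ if it meets none. Together with the given path, this is the required trip.

(ii) Apply Lemma 1 with $F=K(b\cap J)$ to $y$ and a point of $N(b)$ minimizing $h$. The resulting path cannot meet the zone of a loose member of $J$, since its first such meeting would make that member removable. It therefore avoids $K(J)$. ∎

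### 3.2 Merging Along Dependency Cycles

For a set $X$ of units, the *subscene* $X$ consists of their objects together with $J$. Restricting a plan for the whole scene gives a plan for the subscene. Let $\mathrm{OPT}(X)$ be its optimal cost.

A plan for $X$ has an *arc* $u\to v$ if a trip for an object of $u\in X$ meets the footprint of a removable object of another unit $v$. The unit $v$ may lie outside $X$.

> **Algorithm Merge($k$).**
>
> 1. Compute $J$ and the units. Make each unit a *block*.
> 2. Compute a plan for the subscene of each new block. Use the exact subset dynamic program of [1] if the block has at most $k$ objects, and the greedy rule otherwise.
> 3. Draw an arc $X\to X'$ between distinct blocks if the plan for $X$ has an arc into $X'$. If there is a directed cycle, merge its blocks and return to Step 2.
> 4. Execute the block plans, with $X'$ before $X$ whenever $X\to X'$.

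**Proposition 1.** *Merge($k$) returns a valid plan. Its regret is at most the total excess in final blocks having more than $k$ objects. If the largest final block has $k^*$ objects, it takes $2^{\min(k,k^*)}n^{O(1)}$ steps. In particular, Merge($n$) always returns an optimal plan.*

*Proof.* When a block is executed, every outside object whose footprint its trips meet has been removed. Stance sets are unaffected by other blocks, because piles are never split. The plan is thus valid.

Restricting an optimal plan to each final block gives $\mathrm{OPT}\ge\sum_X\mathrm{OPT}(X)$. A block's cost exceeds $\mathrm{OPT}(X)$ by at most its excess, and by zero if it is solved exactly. Finally, fewer than $2n$ blocks are created, and each is contained in a final block. ∎

## 4 Hardness When Tangled Objects Are Frequent

The reductions in [1] use long objects. We show that exact optimization is also hard within our model when $p$ is large. As in [4], the source of hardness is the directed feedback vertex set problem, which is NP-hard [10].

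**Theorem 1.** *Let $\kappa=2$ and $\mu=1$. Suppose that an algorithm finds an optimal plan in quasi-polynomial time with probability $1-o(1)$ for every $0.97$-sparse random scene in a square room with $|\mathcal W|=O(n)$. Then every problem in NP has a randomized quasi-polynomial algorithm.*

*Proof.* Let a digraph $H$ have $M$ vertices and arcs in total. Put $L=2M^2$ and $\mathcal W=[-2,L+2]^2$, with the exit at a corner. At the center of each cell of $[0,L)^2$, place two objects with empty footprints and unit-disc zones. Independently make each pair tangled with probability $0.97^2$, and loose otherwise. This scene is $0.97$-sparse.

Divide $[0,L)^2$ into horizontal strips of width $M$, and likewise into vertical strips. If a strip has no lengthwise crossing by side-adjacent tangled cells, then a path of at least $M$ loose cells, with diagonal steps allowed, crosses it the short way. This has probability at most $L\,(8(1-0.97^2))^M\le L2^{-M}$. With probability $1-o(1)$, we can therefore choose a simple crossing in every strip. Call these *rows* and *columns*.

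The *junction* of a row and a column is the first cell of the row, starting from its left end, that belongs to the column. Along a row, junctions occur in the left-to-right order of the columns.

Build a digraph $H'$ using the first object of each cell for rows and the second for columns.

- Each vertex $v$ of $H$ receives an in-row directed toward its left end and an out-row directed away from its left end.
- Each vertex $v$ also receives a column carrying a directed path, between junctions, from its in-row to its out-row. Let $t_v$ be a column object on this path.
- Each arc $(u,v)$ receives a column, to the right of all vertex columns, carrying a directed path from the out-row of $u$ to the in-row of $v$.

Deleting all $t_v$ makes $H'$ acyclic. A path from $t_u$ to $t_v$ with no such object in its interior exists exactly when $(u,v)$ is an arc of $H$. Moreover, for each object, some $t_v$ lies on all cycles through it. Hence $H$ and $H'$ have the same minimum feedback vertex set size $f$.

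Give every tangled object a stance at its own position. Give it a second stance, $1/2$ closer to the exit, once all its in-neighbors in $H'$ are gone. In any plan, the objects using the first stance form a feedback vertex set. Conversely, after such a set is removed, the rest can use their second stances in topological order. Thus $\mathrm{OPT}$ is a known quantity plus $f/2$, and an optimal plan reveals $f$. ∎

**Remark.** The reduction uses the adversary's freedom to choose stance sets. It does not establish hardness for a particular physical gripper.

## 5 The Structure of Optimal and Greedy Plans

This section is deterministic. Put
$$
\alpha=\mu/2,\qquad A=1000\kappa^2/\mu,\qquad B=35A/\mu .
$$
The *weight* of a set $Z$ of units or piles is $w(Z)=\sum_{u\in Z}m_u^2$. Loose objects have no weight. A *network* is a connected finite union of segments, or a single point. It need not avoid obstacles. The positions in a pile $b$ lie on a network of length at most $2(m_b-1)$.

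### 5.1 Arcs and Knots

Suppose that an arc $u\to v$ is witnessed by the trip for $i\in u$, which meets $y\in K_j$ with $j\in v$ and ends at $g$. The part of the trip before $y$ has length at least $h_v$. If $v$ is loose, it has length at least $h_v+\mu$, since its last $\mu$ units of length lie in $D_j$ and $s\notin D_j$. Hence
$$
h_v+\mu\,\mathbf 1[v\text{ is loose}]+|y-g|\le h_u+e_u. \tag{1}
$$

Fix one witness for each arc. Call the arc *short* if $v$ is a pile and $|x_i-x_j|<4$. We claim that
$$
\alpha|x_i-x_j|\le h_u-h_v+e_u+\mathbf 1[\text{the arc is short}]. \tag{2}
$$
Indeed, $|x_i-x_j|\le|y-g|+2$, so $\alpha|x_i-x_j|\le|y-g|+\mu$. This settles the cases where $v$ is loose or the arc is short. In the remaining case, $|y-g|\ge|x_i-x_j|/2$.

Thus an arc must descend in proportion to its length, unless it is short or is paid for by excess. There is no additive error for a loose head, which is why loose objects may be dense.

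A **knot** is a nonempty set $Z$ of units such that

- the positions of all its objects lie on a network of length at most $Aw(Z)$, and
- the heights of its units differ by at most $Aw(Z)$.

Every single unit is a knot. Let $\omega(u)$ be the largest weight of a knot containing $u$. This integer is at least $m_u^2$ and depends only on the scene. A plan for a subscene is **tame** if $e_u\le A\omega(u)$ for each of its units.

### 5.2 Optimal Plans Are Tame

We first collect a set of units that can be replanned without lengthening any other trip. Optimality bounds the excess of this set, and the excess in turn bounds its geometric extent.

**Lemma 3.** *Every optimal plan for every subscene is tame.*

*Proof.* Fix an optimal plan $\pi$ for $X$ and a unit $u\in X$. Consider only arcs of $\pi$ between units of $X$. Start with $Z=\{u\}$. As long as there is a simple directed path
$$
u_0\to u_1\to\dots\to u_r,\qquad u_0,\dots,u_{r-1}\notin Z,\quad u_r\in Z,\quad h_{u_0}<h_{u_r}, \tag{3}
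$$
add its units to $Z$ and mark its arcs. At termination, the marked arcs form a tree on $Z$, and each unit is the tail of at most one marked arc.

*Step 1: the excess of $Z$ is small.* Disregard all arcs whose tails lie in $Z$. Let $\operatorname{key}(v)$ be the least height of a unit that can reach $v$ along the remaining arcs, including $v$ itself. Then:

- $\operatorname{key}(v)\le h_v$ for every $v$;
- $\operatorname{key}(v)=h_v$ for $v\in Z$, since no path (3) remains;
- $\operatorname{key}(v)\le\operatorname{key}(a)$ for every arc $a\to v$ with $a\notin Z$.

Build a new plan by processing key values in increasing order. For each value, first clear the units of $Z$ with that key, as described below. Then remove the objects of all other units with that key, using their old trips in their old relative order. Skip any object that is already gone.

When the turn of $v\in Z$ comes, every unit of smaller height has been cleared. Take a path of length $h_v$ from $s$ to $N(v)$ in $\mathcal W\setminus K(J)$. Footprints are open, so any footprint it meets belongs to a unit of height less than $h_v$. The path is therefore free. If $v$ is loose, remove it with zero excess.

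If $v$ is a pile, apply Lemma 2(i) repeatedly until its removable objects are gone. A loose zone meeting $N(v)$ has its position in one of the 25 cells around some member of $v$. So we make at most $m_v+25\kappa m_v\le26\kappa m_v$ trips. Each has length at most $h_v+Cm_v$ and serves a unit of height at least $h_v$. Their total excess is at most $26\kappa Cm_v^2=390\kappa^2m_v^2$.

The old trips remain valid. To see this, suppose that the trip for $i\in a\notin Z$ meets $K_j$, with $j$ in the subscene. Then $j$ precedes $i$ in $\pi$, and its unit has key at most $\operatorname{key}(a)$. By our tie-breaking, $j$ also precedes $i$ in the new plan. The stance for $i$ is still allowed, because the order within each pile outside $Z$ is unchanged.

The new plan has excess at most $e(X\setminus Z)+390\kappa^2w(Z)$. Since $\pi$ is optimal,
$$
e(Z)\le390\kappa^2w(Z). \tag{4}
$$

*Step 2: $Z$ is a knot.* For each marked arc, join the positions of its two witnessing objects by a segment. Sum (2) along each path (3). The height terms telescope to a negative number. Hence $\alpha$ times the total length of these segments is at most $e(Z)$ plus the number of short marked arcs.

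The tail of a short marked arc is either a pile of $Z$ or a loose object within distance 4 of a tangled object of $Z$. There are at most $(1+81\kappa)w(Z)$ such tails. Adding a network inside each pile gives a network through all objects of $Z$, of length at most
$$
\frac{390\kappa^2+82\kappa}{\alpha}\,w(Z)+2w(Z)\le Aw(Z).
$$

By (1), height rises along an arc by at most the excess of its tail. Along each path (3), the total fall is less than the total rise. The absolute height differences over all marked arcs therefore sum to at most $2e(Z)\le Aw(Z)$.

Thus $Z$ is a knot containing $u$, and (4) gives $e_u\le Aw(Z)\le A\omega(u)$. ∎

### 5.3 Greedy Plans Are Tame

**Lemma 4.** *In a greedy plan for any subscene, each trip for a unit $u$ has excess at most $C\sqrt{\omega(u)}$. In particular, the plan is tame.*

*Proof.* Consider the moment when an object of $u$ is selected. Follow a shortest path from $s$ to $N(u)$ in $\mathcal W\setminus K(J)$. Stop at its first point $y$ in the region of a unit $v$ that still has a removable object present. This prefix is free and has length $h(y)\le h_u$.

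If $v$ is loose, the prefix is an available trip, so the greedy trip has zero excess. Otherwise, Lemma 2(i) shows that the length $\ell$ of the greedy trip satisfies
$$
h_u\le\ell\le h(y)+Cm_v .
$$
Its excess is at most $Cm_v$, and $y$ is within distance $Cm_v$ of $N(u)$. The objects of $u$ and $v$ thus lie on a network of length at most $Cm_v+2+2m_u+2m_v$. Lemma 2(ii) gives $0\le h_u-h_v\le2Cm_v$. Hence $\{u,v\}$ is a knot, and $m_v^2\le\omega(u)$.

Summing over at most $\max(1,m_u)$ trips gives $e_u\le C\omega(u)$. ∎

### 5.4 Dependency Cycles Are Confined

A **web** is a set $U$ of piles together with a network of length at most $Bw(U)$ through the positions of all their objects. For a cell $Q$, let $\Phi(Q)$ be the largest weight of a web whose network meets $Q$. We allow $U=\emptyset$, and put
$$
\rho_Q=B\Phi(Q)+2 .
$$
The piles of a knot, together with the knot's network, form a web. Therefore
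$$
\omega(u)\le\Phi(Q)\qquad\text{whenever }x_u\in Q. \tag{5}
$$

**Lemma 5.** *If $x\in Q$ and $\rho\ge\rho_Q$, then the units based within distance $\rho$ of $x$ contain at most $C\rho^2$ objects.*

*Proof.* At most $\kappa(2\rho+2)^2\le9\kappa\rho^2$ of these objects are loose. Suppose that the piles contain $M\ge6\rho^2$ objects.

Draw a vertical segment of length $2\rho$ centered at $x$. At each of its points at integer distance from $x$, center a horizontal segment of length $2\rho$. This comb has length at most $6\rho^2$ and passes within distance 1 of every base point under consideration. Attaching the piles' networks gives total length at most $6\rho^2+2M\le3M$.

We have obtained a web that meets $Q$ and has weight at least $M>\Phi(Q)$, a contradiction. ∎

**Theorem 2.** *For every scene and every $k$, a block of Merge($k$) containing a unit based in $Q$ has at most $C\rho_Q^2$ objects.*

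*Proof.* For units $a,a'$, define
$$
q(a,a')=\alpha|x_a-x_{a'}|+h_{a'}-h_a .
$$
Let $\Gamma$ contain every arc of every plan computed by the algorithm. These plans are tame by Lemmas 3 and 4. Every object of $a$ is within distance $2m_a$ of $x_a$. Thus (2) gives, for each arc $a\to a'$ of $\Gamma$,
$$
q(a,a')\le e_a+m_a+2m_{a'}\le(A+2)\bigl(\omega(a)+\omega(a')\bigr). \tag{6}
$$
By induction on the merges, each block is strongly connected in $\Gamma$.

A cycle may visit many units that owe their excess to the same knot, and we must charge that knot only a bounded number of times. For each unit $a$, choose a knot $Z_a\ni a$ of weight $\omega(a)$. Scan these knots in nonincreasing order of weight, keeping each one that shares no unit with those already kept. Assign $a$ to a kept knot $Z$ that meets $Z_a$ and satisfies $w(Z)\ge\omega(a)$.

Then $x_a$ is within distance $Aw(Z)$ of the network of $Z$. If $a$ and $a'$ are both assigned to $Z$, their base points and their heights each differ by at most $3Aw(Z)$. Consequently,
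$$
q(a,a')\le6Aw(Z). \tag{7}
$$

Let $u,v$ belong to one block, with $x_u\in Q$. Take a directed path from $u$ to $v$ in $\Gamma$ and shortcut it as follows. From the current unit, jump to the last unit on the path assigned to the same kept knot. Unless this is $v$, follow the next arc and repeat.

Each kept knot visited accounts for one jump and at most two arc ends. By (6) and (7), the sum of $q$ along the shortened sequence is at most $8A+4$ times the total weight of these knots.

Do the same from $v$ to $u$. Let $U$ be the set of piles in the kept knots visited in either direction. Since kept knots are disjoint, their total weight is $w(U)$. Around the resulting closed sequence, the height terms of $q$ cancel. Its base points therefore form a closed polygon through $x_u$ and $x_v$, of length at most $(16A+8)w(U)/\alpha$.

Attach the network of each visited knot $Z$ to the polygon, adding length at most $2Aw(Z)$. The total length is at most $Bw(U)$, so we have a web meeting $Q$. It follows that
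$$
|x_u-x_v|\le Bw(U)\le B\Phi(Q).
$$
This holds for every $v$ in the block, and Lemma 5 completes the proof. ∎

## 6 Probabilistic Evaluation

### 6.1 Heavy Webs Are Rare

Set $p_0=e^{-10}/(6\cdot10^6B^2)$. The following estimate is in the spirit of bounds for greedy lattice animals [11]. We prove it directly, using only $p_0$-sparsity.

**Lemma 6.** *In a $p_0$-sparse scene, $\Pr[\Phi(Q)\ge t]\le e^{-4\sqrt t}$ for every cell $Q$ and every $t\ge1$.*

*Proof.* Suppose that a web of weight $w\ge t$ meets $Q$. List its pile sizes as $m_1\ge m_2\ge\cdots$.

The indices $r$ with $m_r<\sqrt w/(2r)$ contribute at most $\pi^2w/24$ to $\sum_r m_r^2$. Those with $m_r^3<w/(8r)$ contribute at most
$$
\sum_{r<w/8}\Bigl(\frac{w}{8r}\Bigr)^{2/3}\le\frac{3w}{8}.
$$
Since $\pi^2/24+3/8<1$, some index $r$ is of neither kind. With $m=m_r$, we have
$$
rm\ge\sqrt t/2,\qquad w\le8rm^3 .
$$

Starting in $Q$, traverse the web's network by a walk of length at most $2Bw\le16Brm^3$. Record the cell of one object from each of the $r$ largest piles, in the order visited. Starting from $Q$, the successive cell displacements have total $\ell_1$-length at most $L=25Brm^3$. The number of possible records is at most
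$$
2^{2r}\binom{\lfloor L\rfloor+2r}{2r}\le(75Bm^3)^{2r}.
$$

Within each of these piles, choose a tree of $m$ objects rooted at the recorded object, with adjacent objects at distance at most 2. There are at most $4^m$ ordered tree shapes, and at most 25 choices for a child's cell given its parent's cell.

We obtain a list of $rm$ cells occupied by distinct tangled objects. Since $m^6\le9^m$, the number of possible lists for fixed $r,m$ is at most
$$
(75Bm^3)^{2r}\,100^{rm}\le(6\cdot10^6B^2)^{rm}.
$$
By sparsity, the probability that any of them is occupied is at most $e^{-10rm}$.

At most $j$ pairs $(r,m)$ have product $j$. With $j_0=\lceil\sqrt t/2\rceil$, the required probability is at most
$$
\sum_{j\ge j_0}je^{-10j}\le e^{-8j_0}\le e^{-4\sqrt t}. \qquad ∎
$$

### 6.2 Guarantees for Random Clutter

**Theorem 3.** *For every $\kappa$ and $\mu$ there are constants $p_0,c>0$ with the following property. Consider any $p_0$-sparse random single-exit scene as defined in Section 2, with $n\ge3$ objects and $|\mathcal W|\le n^2$.*

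1. *Merge($n$) always returns an optimal plan. With probability at least $1-n^{-2}$, its blocks have $O(\log^4n)$ objects and it takes $2^{O(\log^4n)}$ steps.*
2. *For every $k\ge1$, Merge($k$) takes $2^kn^{O(1)}$ steps and has expected regret $O\bigl(|\mathcal W|\,e^{-ck^{1/4}}\bigr)$.*
3. *Greedy removal has expected regret $O(|\mathcal W|)$. With probability at least $1-n^{-2}$, its regret is $O(n\log n)$. On that event, if at least $n/2$ objects are removable, its cost is at most $\bigl(1+O(\log n/\sqrt n)\bigr)\mathrm{OPT}$.*

*Proof.* Let $\mathcal E$ be the event that $\Phi(Q)<\ln^2n$ for every cell meeting $\mathcal W$. By Lemma 6, it fails with probability at most $n^2\cdot n^{-4}$. Part 1 follows from Theorem 2 and Proposition 1.

For Part 2, Lemma 5 shows that at most $C\rho_Q^2$ units are based in $Q$. By tameness and (5), each has excess at most $A\Phi(Q)\le\rho_Q$. By Theorem 2, such a unit belongs to a block with more than $k$ objects only if $C\rho_Q^2>k$. Proposition 1 now bounds the regret by
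$$
\sum_Q C\rho_Q^3\,\mathbf 1[C\rho_Q^2>k].
$$
Lemma 6 gives $\Pr[\rho_Q\ge z]=O(e^{-c'\sqrt z})$ for some $c'>0$. Each summand therefore has expectation $O(e^{-ck^{1/4}})$.

For Part 3, Lemma 4 applied to the whole scene bounds the greedy regret by $\sum_Q C\rho_Q^3$, whose expectation is $O(|\mathcal W|)$. On $\mathcal E$, the same lemma and (5) bound the excess of each trip by $C\ln n$.

It remains to bound $\mathrm{OPT}$ from below on $\mathcal E$. Every pile is itself a web, so it has fewer than $\ln n$ objects. For large $n$, apply Lemma 5 at $s$ with $\rho=\sqrt{n/(4C)}$. At most $n/4$ objects belong to units based within distance $\rho$ of $s$. If at least $n/2$ objects are removable, at least $n/4$ of them need trips of length at least $\rho-2\ln n-1$. Hence $\mathrm{OPT}=\Omega(n^{3/2})$, which gives the ratio. ∎

**Remark (constant density).** Suppose that $|\mathcal W|=O(n)$. Taking $k=\lceil\log_2n\rceil$ gives a polynomial-time algorithm with expected regret $o(n)$. Greedy removal cannot achieve this in general. In the room of Section 4, make each pair tangled with probability $p_0^2$. For a tangled pair at distance $d$ from the exit, give the first object a stance at distance $d$, and another at distance $d-1/2$ once the second object is gone. Give the second object a single stance at distance $d+1/2$. Greedy loses $1/2$ on every such pair, so its expected regret is $\Theta(n)$.

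**Remark (static obstacles).** Lemma 6 does not use the assumption that a pile meets at most one boundary curve. On $\mathcal E$, every pile's region has diameter less than $2\ln n$. For Part 1 and the high-probability claims of Part 3, it therefore suffices that distinct boundary curves be at least $2\ln n$ apart.

## 7 Conclusion and Discussion

In sparsely tangled random scenes with one exit, an optimal plan can, with high probability, be assembled from optimal plans for groups of polylogarithmic size. The groups are found by merging dependency cycles, and the algorithm certifies optimality when it stops. The same analysis proves, within this model, the near-optimality of greedy removal observed in [1].

The results are asymptotic. Our value of $p_0$ is very small, and we do not claim that it covers the parameters of the experiments in [1]. The algorithm does not use $p_0$, and Merge($n$) is exact on every scene of the model. It remains open whether exact optimization takes polynomial time at constant $p$, and where between $p_0$ and $0.97$ hardness begins. Our proof also does not cover several exits with a cost for traveling between them, because the reordering in Lemma 3 can change that cost.
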